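# The Limits of Loss-Based Tests of Quantile Forecast Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal multi-horizon quantile forecasts are autocalibrated, and their expected loss does not fall as the horizon grows. This paper asks how far tests of these two properties can be improved by adding linear restrictions on expected losses. We record the outcome distribution and the expected elementary losses at $N$ thresholds. For one quantile level and two horizons, we find all the restrictions that optimality places on these moments, and they are strictly stronger than the two known properties. For $H\ge4$ horizons and $N\ge3H$, any complete list needs at least $(3/2)^{H-\lceil\log_2H\rceil}$ linear inequalities, even if equalities and nuisance parameters are free. With $N=3H$ and $H$ large, every valid list of subexponential size is passed by forecasts that have both properties, although their losses lie at inverse-polynomial distance from those of every optimal forecaster. With $K$ equally spaced levels, $H\ge4$ and $N\ge H(K+1)^3$, the number of inequalities needed is exponential in $HK$, up to a factor $\log N$ in the exponent. The bounds do not cover tests that use joint moments of forecasts from different horizons.

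## 1 Introduction

Value-at-risk reports, growth-at-risk projections and fan charts predict the same outcome from several dates in advance. An evaluator rarely sees the information behind these predictions, and so has to test optimality through its observable implications. Fosten, Gutknecht and Pohle (2024), henceforth FGP, develop such tests jointly over horizons and quantile levels. Their main test uses moment equalities to check that each forecast is autocalibrated. A second test uses moment inequalities to check that expected tick loss is non-decreasing in the horizon.

It is natural to strengthen these tests by using more loss functions and more inequalities, until every pattern of losses that an optimal forecaster could not produce is excluded. For mean forecasts this programme ends quickly. If the forecasts are autocalibrated and every consistent loss is monotone in the horizon, then the theorem of Strassen (1965) supplies an optimal forecaster with the same expected losses. This paper shows that for quantile forecasts the programme cannot be completed at any reasonable size.

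Our main result concerns one quantile level and $H\ge4$ horizons. The moments are the outcome distribution function and the expected elementary losses at $N\ge3H$ thresholds. We prove that any linear system characterising the moments of optimal forecasts contains at least $(3/2)^{H-\lceil\log_2H\rceil}$ inequalities. The violations that small systems overlook are not negligible. When $N=3H$ and $H$ is large, every valid system of subexponential size accepts forecasts that are autocalibrated and monotone under all consistent losses, but whose sub-optimality can be detected from these same moments with polynomially many observations.

We provide two extensions. The first treats $K$ equally spaced levels and $H\ge4$ horizons. With $H(K+1)^3$ thresholds, the logarithm of the number of inequalities needed lies between constant multiples of $HK$ and $HK\log(HK)$. The second gives the complete list of restrictions for one level and two horizons. It adds an explicit family of inequalities to those of FGP, and no further restriction on these moments is possible.

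In relation to the literature, the search for multi-horizon bounds goes back to Patton and Timmermann (2012). Holzmann and Eulert (2014) show that nested information orders all consistent losses, and Ehm et al. (2016) reduce these losses to an elementary family. Krüger and Ziegel (2021) characterise dominance among autocalibrated mean forecasts by the convex order, which underlies the contrast drawn above. Yang and Zentefis (2024) and Kolotilin and Wolitzky (2024) describe the distributions of a single posterior quantile at one date, and one of our constructions borrows the pairing device of the latter. Doval et al. (2025) and de Oliveira and Lamba (2025) characterise rationalisable choice frequencies in static and dynamic problems. Our upper bound is a standard obedience programme of the kind used there.

We know of no earlier lower bound on the number of restrictions implied by forecast optimality. The idea of using complexity to rule out simple economic characterisations appears in Gopalan, Nisan and Roughgarden (2015). Our bounds need no complexity-theoretic conjecture. They rest on known results for the correlation polytope (Fiorini et al., 2015; Kaibel and Weltge, 2015; Braun et al., 2015). The new step is to find that polytope inside the losses of optimal quantile forecasts.

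Section 2 sets out the framework and Section 3 states the main bound. Section 4 contains the extensions, Section 5 gives two examples, and Section 6 concludes. Proofs are in the appendix.

## 2 Optimality and Expected Losses

Consider a strictly stationary series, with forecasts at levels $0<\tau_1<\dots<\tau_K<1$ and horizons $h=1,\dots,H$. All our moments concern one target date, so we write $y$ for the outcome and $q_{k,h}$ for its forecasts. We call their joint law a *panel*, and let $I_{k,h}=1\{y\le q_{k,h}\}$ denote the hit indicator. When $K=1$ we drop the index $k$.

**Definition 1 (Optimality and autocalibration).** A panel is *optimal* if there are information sets $\mathcal G_H\subset\dots\subset\mathcal G_1$ such that $q_{k,h}$ is $\mathcal G_h$-measurable and $\mathrm E[I_{k,h}\mid\mathcal G_h]=\tau_k$ for all $k,h$. It is *autocalibrated* if $\mathrm E[I_{k,h}\mid q_{k,h}]=\tau_k$ for all $k,h$.

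Every panel comes from a stationary, $H$-dependent time series: draw independent copies for the different target dates, and publish each $q_{k,h}$ exactly $h$ periods before its target. An optimal panel then gives forecasts that are optimal relative to the whole published history.

The elementary loss at level $\tau$ and threshold $\theta$ is
$$
S_\theta(q,y)=(1\{y\le q\}-\tau)\,(1\{y\le\theta\}-1\{q\le\theta\}).
$$
It equals $1-\tau$ if $y\le\theta<q$, equals $\tau$ if $q\le\theta<y$, and is zero otherwise. By Theorem 1a of Ehm et al. (2016), each consistent loss $(1\{y<q\}-\tau)(g(q)-g(y))$, with $g$ non-decreasing and left-continuous, equals $\int S_\theta(q,y)\,\mathrm dg(\theta)$. We write $s_{k,h}(\theta)$ for the expected elementary loss of $q_{k,h}$. Its graph is known as the Murphy diagram.

**Definition 2 (Horizon monotonicity).** A panel is *horizon monotone* if $s_{k,1}(\theta)\le\dots\le s_{k,H}(\theta)$ for every $k$ and every real $\theta$.

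This is monotonicity for all the consistent losses above, so it implies the tick-loss monotonicity tested by FGP.

Let $F$ be the distribution function of $y$. Autocalibration gives
$$
s_{k,h}(\theta)=\mathrm E[(I_{k,h}-\tau_k)1\{y\le\theta\}].\tag{1}
$$
Under optimality, for any $\mathcal G_h$-measurable $\xi$ and with $M=\Pr(y\le\xi\mid\mathcal G_h)$,
$$
\mathrm E[(I_{k,h}-\tau_k)1\{y\le\xi\}\mid\mathcal G_h]=\min(\tau_k,M)-\tau_kM\ \ge0.\tag{2}
$$
The right-hand side is concave in $M$, so optimal panels are horizon monotone by Jensen's inequality.

For comparison, the expected elementary loss of an autocalibrated *mean* forecast $m_h$ is proportional to $\mathrm E(y-\theta)^+-\mathrm E(m_h-\theta)^+$. Monotonicity then says that $m_H,\dots,m_1,y$ increase in the convex order (Krüger and Ziegel, 2021). By Strassen's theorem there is a martingale with these marginal laws, and it has the same losses. For means, therefore, autocalibration and monotonicity exhaust what the loss curves can reveal.

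## 3 A Lower Bound for Moment Inequality Tests

### 3.1 Null Hypothesis and Loss Arrays

Fix any thresholds $\theta_1<\dots<\theta_N$. The *loss array* of a panel is
$$
x=\big(F(\theta_m),\ s_{k,h}(\theta_m)\big)_{m,k,h}.
$$
Let $\mathcal D$ be the set of arrays of optimal panels. The strongest implication of optimality that can be stated in these moments is $x\in\mathcal D$.

Put $\theta_0=-\infty$ and $\theta_{N+1}=\infty$. At these points all losses are zero, and $F$ equals $0$ and $1$. We call $(\theta_{j-1},\theta_j]$ the $j$th *cell*. For $K=1$ and an interval $C=(\theta_m,\theta_{m'}]$, define
$$
u_h(C)=s_h(\theta_{m'})-s_h(\theta_m)+\tau\,[F(\theta_{m'})-F(\theta_m)],\qquad v_h(C)=F(\theta_{m'})-F(\theta_m)-u_h(C).
$$
These are affine functions of $x$. By (1), for an autocalibrated panel,
$$
u_h(C)=\Pr(y\in C,\ I_h=1),\qquad v_h(C)=\Pr(y\in C,\ I_h=0).\tag{3}
$$
The array is thus equivalent to a table of hit frequencies by outcome cell, and the same holds level by level when $K>1$. For $K=1$, every $x\in\mathcal D$ satisfies
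$$
u_h(C)\ge0,\quad v_h(C)\ge0\quad\text{for all cells }C\text{ and all }h,\qquad 0\le s_1(\theta_m)\le\dots\le s_H(\theta_m)\quad\text{for all }m.\tag{4}
$$
These are at most $3H(N+1)$ inequalities.

### 3.2 Systems of Moment Restrictions

**Definition 3.** A *system of size $\kappa$* consists of $\kappa$ weak linear inequalities and any finite number of linear equalities in $(x,\nu)$, where $\nu$ is a nuisance vector of any finite dimension. It *accepts* $x$ if it has a solution $\nu$. It is *valid* if it accepts all of $\mathcal D$, and *complete* if it accepts exactly $\mathcal D$. The least size of a complete system is denoted $\mathrm{xc}(\mathcal D)$.

This is the extension complexity of Yannakakis (1991). Allowing nuisance parameters matters, because they can sometimes replace exponentially many inequalities by a few. Complete systems do exist.

**Proposition 1.** *The set $\mathcal D$ is a polytope, and $\mathrm{xc}(\mathcal D)\le(N+1+2HK)(N+1)^{HK}$. The arrays of optimal panels whose conditional densities are bounded away from zero and infinity on a bounded support interval are dense in $\mathcal D$.*

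The set accepted by a system is closed. Hence nothing would change if validity were required only under such density conditions.

### 3.3 Assumptions and Main Result

We make the following assumptions.

**A1:** There is one level $\tau\in(0,1)$, and $H\ge4$ and $N\ge3H$.

**A2:** The system under consideration is valid and has size $\kappa$.

Write $d=\lceil\log_2H\rceil$, $n=H-d$ and $\tau_*=\min(\tau,1-\tau)$, and set
$$
\delta_H=\frac{\tau_*^{\,d+1}}{150\,d\,n^3}.
$$

**Theorem 1.** *Assume A1 and A2.*

*(i) We have $\mathrm{xc}(\mathcal D)\ge(3/2)^n$.*

*(ii) If $\kappa+3H(N+1)<(3/2)^n$, there is an autocalibrated, horizon monotone panel whose array is accepted by the system but lies outside $\mathcal D$.*

*(iii) There is an absolute constant $c>0$ such that, if $\kappa+3H(N+1)<2^{cH}$, such a panel exists with its array at sup-norm distance greater than $\delta_H$ from $\mathcal D$.*

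*In (ii) and (iii), the density of $y$ given each $q_h$ can be taken to be bounded away from zero and infinity on a bounded support interval.*

The panels in Theorem 1 satisfy the Mincer–Zarnowitz and monotonicity nulls of FGP exactly. They also satisfy the augmented Mincer–Zarnowitz null whenever the extra regressors are lagged outcomes or forecasts of other target dates, since the draws are independent across targets. A correctly sized test of these hypotheses and of the system therefore has no power beyond its level against them.

Their sub-optimality is nevertheless visible in the losses. For fixed $\tau$, the distance $\delta_H$ is inverse-polynomial in $H$, and for the median it is of order $1/(H^4\log H)$. By Hoeffding's inequality, $O(\delta_H^{-2}\log(HN))$ independent target dates suffice to separate such an array from $\mathcal D$ with fixed error probabilities.

The proof uses the short and long horizons differently. Restrictions on the $d$ shortest horizons fix the relative conditional probabilities of $2^d$ outcome intervals. Each of the other $n$ forecasts is then forced to lie above or below a common range of these intervals, and so carries one bit. The hit frequency of forecast $i$ on part of interval $j$ measures the joint probability of bits $i$ and $j$. A complete system must therefore recognise every possible matrix of pairwise probabilities of $n$ events.

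## 4 Extensions

### 4.1 Multiple Quantile Levels

With many levels, the exponent grows with the total number of forecasts.

**Theorem 2.** *Let $\tau_k=k/(K+1)$, $H\ge4$ and $N\ge H(K+1)^3$. If $K\ge7$, then*
$$
\mathrm{xc}(\mathcal D)\ge(3/2)^{\lfloor (H-1)/3\rfloor\,\lfloor (K+1)/4\rfloor-2}.
$$
*Moreover, there are absolute constants $c_1,c_2>0$ such that, for all $K\ge1$,*
$$
c_1HK\le\log\mathrm{xc}(\mathcal D)\le c_2HK\log N.
$$

The system in Proposition 1 simply enumerates all configurations of the forecasts. Theorem 2 shows that this is optimal up to the factor $\log N$ in the exponent.

### 4.2 The Complete System for Two Horizons

For two horizons, we can say exactly what must be added to monotonicity. Write $u_h(j)$ and $v_h(j)$ for the values on the $j$th cell.

**Theorem 3.** *Let $K=1$ and $H=2$. Then $x\in\mathcal D$ if and only if (4) holds and, for all $0\le m\le m'\le N+1$,*
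$$
\sum_{j=m+1}^{m'}\big(u_2(j)-u_1(j)\big)^+\ \le\ s_1(\theta_m)+(1-\tau)\sum_{j=m+1}^{m'}u_2(j).\tag{5}
$$

The left-hand side is the upward variation of $s_2-s_1$ along the thresholds between $\theta_m$ and $\theta_{m'}$. Monotonicity requires the gain from one more period of information to be non-negative. Condition (5) also limits how much this gain can oscillate across thresholds. With one nuisance parameter for each positive part, (4) and (5) form a complete system of size $O(N^2)$.

## 5 Examples

### 5.1 Example 1: Two Median Forecasts

Let $y$ be uniform on $(0,6]$, with $\tau=1/2$ and thresholds $1,\dots,5$. Let the forecasts depend on the cell of $y$ as follows.

| Cell $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $q_1$ | 1 | 1 | 3 | 3 | 5 | 5 |
| $q_2$ | 1 | 2 | 2 | 4 | 4 | 1 |
| $12\,s_1(j)$ | 1 | 0 | 1 | 0 | 1 | 0 |
| $12\,s_2(j)$ | 1 | 2 | 1 | 2 | 1 | 0 |

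Each forecast value is issued on two equally likely cells, one below it and one above it, so the panel is autocalibrated. The loss curves are linear between integers, so the panel is horizon monotone. Yet (5) with $m=2$ and $m'=4$ would require $1/6\le1/12$. No optimal forecaster has this array.

### 5.2 Example 2: A Violation That Involves Almost All Horizons

One might hope to catch every violation by applying Theorem 3 to all pairs of horizons, or by checking all small groups of horizons. This fails.

**Corollary 1.** *Assume A1 and $H\ge7$. There is an autocalibrated, horizon monotone panel whose array lies outside $\mathcal D$, although its restriction to any $H-\lceil\log_2H\rceil-2$ horizons is the array of an optimal panel.*

The losses in this example assert that $n$ events are pairwise disjoint and that each has probability close to $1/(n-1)$. The contradiction appears only when nearly all of them are considered together.

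## 6 Conclusion

Autocalibration and horizon monotonicity leave restrictions on expected quantile losses unused. For one level and two horizons, these are exactly the inequalities (5). With many horizons and enough thresholds, exponentially many linear inequalities are needed to capture them.

The results have limits. The lower bounds describe growth in $H$ and $K$, and are numerically weak at ten or twelve horizons, although Example 1 shows that the existing restrictions are already incomplete at two. The bounds also do not cover tests that use joint moments of forecasts from different horizons, such as a Mincer–Zarnowitz regression augmented with earlier forecasts of the same target. We leave open the logarithmic gap in the exponent, and the growth in $K$ when $H$ is two or three.

## Appendix

Section A proves Proposition 1, and Section B proves Theorem 1 and Corollary 1. Sections C and D prove Theorems 2 and 3.

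In constructions, the two unbounded cells are truncated to length one, and mass placed on a cell is spread uniformly over it. For intervals, $U<V$ means that $U$ lies entirely to the left of $V$. We write $\|Z\|_1=\mathrm E|Z|$.

### A The Upper Bound

**Proof of Proposition 1.** Let $J$ and $c_{k,h}$ be the indices of the cells containing $y$ and $q_{k,h}$, and let $\nu$ be their joint probability mass function. The loss at $\theta_m$ depends only on these indices, so $x$ is a linear function of $\nu$.

Let $\mathcal H_h$ be generated by all $c_{k,h'}$ with $h'\ge h$. Optimality implies
$$
\Pr(J<c_{k,h}\mid\mathcal H_h)\le\tau_k\le\Pr(J\le c_{k,h}\mid\mathcal H_h).
$$
After multiplying by the probabilities of the atoms, these are at most $2HK(N+1)^{HK}$ linear inequalities in $\nu$. Non-negativity of $\nu$ adds $(N+1)^{HK+1}$ more.

Conversely, take a mass function satisfying these inequalities, and let $y$ be uniform on cell $J$, given all the indices. Put $M=\Pr(J\le m\mid\mathcal H_h)$. If $c_{k,h}\le m$, then $M\ge\tau_k$ and the conditional loss computed from $\nu$ is $\tau_k(1-M)$. Otherwise $M\le\tau_k$ and that loss is $(1-\tau_k)M$. In both cases it equals the expression in (2). So the true conditional quantiles given $\mathcal H_h$ form an optimal panel with the array computed from $\nu$.

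Finally, with probability $\lambda$ replace this $y$ by an independent uniform draw from the whole truncated range, and recompute the quantiles. The conditional densities are now bounded away from zero and infinity. By (2), the array moves by at most $\lambda$. ∎

### B Proofs for One Quantile Level

Let $\mathrm{COR}(n)=\mathrm{conv}\{bb':b\in\{0,1\}^n\}$ be the correlation polytope. For $a\in\{0,1\}^n$ and an $n\times n$ matrix $X$, put
$$
\psi_a(X)=2\sum_ia_iX_{ii}-\sum_{i,j}a_ia_jX_{ij}.
$$
Since $\psi_a(bb')=1-(1-a'b)^2$, we have $\psi_a\le1$ on $\mathrm{COR}(n)$. We use two published results.

**(KW)** A system accepting exactly $\mathrm{COR}(n)$ has size at least $(3/2)^n$ (Kaibel and Weltge, 2015, Theorem 1).

**(BFPS)** A system whose accepted set contains $\mathrm{COR}(n)$ and is contained in $\{X:\psi_a(X)\le2\text{ for all }a\}$ has size $2^{\Omega(n)}$ (Braun et al., 2015, Sections 3 and 4).

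Intersecting an accepted set with an affine subspace, or taking its affine image, requires only equalities and nuisance parameters. Neither operation increases the size.

We also need two lemmas, which are proved at the end of this section.

**Lemma B.1.** *Let $\mathcal G$ be a $\sigma$-algebra, and let $\rho\ge0$ be $\mathcal G$-measurable with mean one. For $i=1,\dots,n$, let $\xi_i$ be $\mathcal G$-measurable and put $Z_i=1\{y\le\xi_i\}$. Let $f_{i0},\dots,f_{i,n+1}$ be bounded non-negative functions of $y$, vanishing respectively outside intervals $W_{i0}<\dots<W_{i,n+1}$ of the form $(\cdot,\cdot]$. For $1\le j\le n$, let $f_{ij}=f^0_{ij}+f^1_{ij}$ with both terms non-negative. Suppose that all the following quantities are at most $\eta$:*

*(a) $\ \|\mathrm E[f_{ij}\mid\mathcal G]-\rho\|_1$ for $0\le j\le n+1$, and $\|\mathrm E[f^1_{ij}-f^1_{jj}\mid\mathcal G]\|_1$ for $1\le j\le n$;*

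*(b) $\ |\mathrm E[Z_i(f_{i0}-f_{i,n+1})]|$, $\ \mathrm E[(1-Z_i)f^1_{ii}]$ and $\ \mathrm E[Z_if^0_{ii}]$.*

*Then the matrix $(\mathrm E[Z_if^1_{ij}])_{i,j=1}^n$ is within $12\eta$ of $\mathrm{COR}(n)$ in sup norm.*

**Lemma B.2.** *Let $K=1$ and let $x$ satisfy (4). For every $\lambda\in(0,1)$ there is $x^\circ\in\mathcal D$ such that $(1-\lambda)x+\lambda x^\circ$ is the array of an autocalibrated, horizon monotone panel with the density property in Theorem 1.*

**Proof of Theorem 1.**

*Step 1: an affine subspace.* Choose an interval $R$ made of $2^d+n$ consecutive cells, with a bounded *padding* cell on each side. This is possible because $2^d+n+2\le3H-2$. Split $R$ into intervals $C_0<\dots<C_{2^d-1}$. For $1\le j\le n$, the interval $C_j$ consists of two cells, $C_j^0$ and $C_j^1$. Each other $C_j$ is one cell. Note that $n+2\le2^d$.

Regard the $C_j$ as the leaves of a complete binary tree of height $d$, and identify each node with the union of its leaves. Give left edges weight $\tau$ and right edges weight $1-\tau$. Let $w_j\ge\tau_*^d$ be the product of the weights on the path to $C_j$, and put $\varepsilon=\tau_*/n$. Let $\mathcal A$ be the affine subspace of arrays satisfying the following equations.

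- **(E1)** The increment of $F$ over $R$ is $\varepsilon$.
- **(E2)** For each node $C$ of height $h\in\{1,\dots,d\}$, with children $C'<C''$, we have $v_h(C')=u_h(C'')=0$, and $s_h$ vanishes at both ends of $C$.
- **(E3)** For $i=1,\dots,n$, we have $u_{d+i}(C_0)/w_0=u_{d+i}(C_{n+1})/w_{n+1}$ and $v_{d+i}(C_i^1)=u_{d+i}(C_i^0)=0$.

Define a linear map $\pi$ by
$$
\pi(x)_{ij}=\frac{u_{d+i}(C_j^1)}{\varepsilon w_j},\qquad 1\le i,j\le n.
$$

*Step 2: for every $b\in\{0,1\}^n$ there is $x_b\in\mathcal D\cap\mathcal A$ with $\pi(x_b)=bb'$.* Let $\mu_0$ place mass $w_j$ on $C_j^{b_j}$ for $1\le j\le n$, and mass $w_j$ on each other leaf $C_j$. Its total mass is one.

For $i=1,\dots,n$, put $T_i=i/\tau_*$. Obtain $\mu_i$ from $\mu_{i-1}$ by adding mass to the left and right padding cells until they carry
$$
\tau T_i-b_i\qquad\text{and}\qquad(1-\tau)T_i-(1-b_i),
$$
respectively. The additions are non-negative, because $\tau/\tau_*\ge1$ and $(1-\tau)/\tau_*\ge1$. Label the added mass *generation $i$*. The measure $\mu_i$ has total mass $T_i$. The right end of $R$ is a $\tau$-quantile of $\mu_i$ if $b_i=1$, and the left end is one if $b_i=0$.

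Draw $y$ and its label from $\mu_n/T_n$, and specify information as follows.

- At horizon $d+i$, reveal the generation and the cell if the generation exceeds $i$. Otherwise reveal nothing further.
- At horizon $h\le d$, reveal the generation and the cell if $y\notin R$. Otherwise reveal the node of height $h$ containing $y$.

These information sets are nested. When a padding cell is revealed, forecast its $\tau$-quantile. When a node is revealed, forecast the boundary between its children. In the remaining case the conditional law is $\mu_i/T_i$, and we forecast the end of $R$ selected by $b_i$.

This panel is optimal, and (E1) holds because $1/T_n=\varepsilon$. If $\theta$ is an end of a node of height $h$, the event $\{y\le\theta\}$ is known at horizon $h$, so $s_h(\theta)=0$ by (2). With the choice of forecast, this gives (E2). Finally, $I_{d+i}=b_i$ on $\{y\in R\}$, which gives (E3) and $\pi(x_b)_{ij}=b_ib_j$.

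*Step 3: if $x\in\mathcal A$ is within $\delta\le\delta_H$ of $\mathcal D$, then $\pi(x)$ is within $13\eta$ of $\mathrm{COR}(n)$, where $\eta=11d\delta/(\varepsilon\tau_*^d)$.* Take an optimal panel whose array $x'$ is within $\delta$ of $x$. On every interval, its values of $u_h$ and $v_h$ differ from those of $x$ by at most $4\delta$. For a node $C$ of height $h$, write
$$
1\{y\in C'\}-\tau1\{y\in C\}=\big[1\{y\in C'\}-I_h1\{y\in C\}\big]+(I_h-\tau)1\{y\in C\}.
$$
By (3) and (E2), the bracket has $L^1$ norm at most $8\delta$. By (2) and (E2), the conditional expectation of the last term given $\mathcal G_h$ is a difference of two non-negative variables, each with mean at most $\delta$. Put $\mathcal G=\mathcal G_d\subset\mathcal G_h$. Then
$$
\|\Pr(y\in C'\mid\mathcal G)-\tau\Pr(y\in C\mid\mathcal G)\|_1\le10\delta.
$$
The same bound holds for $C''$ with $1-\tau$ in place of $\tau$. Adding the errors along the path to a leaf gives
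$$
\|\Pr(y\in C_j\mid\mathcal G)-w_j\Pr(y\in R\mid\mathcal G)\|_1\le10d\delta.
$$
Also $|\Pr(y\in R)-\varepsilon|\le2\delta<\varepsilon$ by (E1).

Apply Lemma B.1 with
$$
\xi_i=q_{d+i},\qquad\rho=\frac{\Pr(y\in R\mid\mathcal G)}{\Pr(y\in R)},\qquad f_{ij}=\frac{1\{y\in C_j\}}{\varepsilon w_j},\qquad f^\sigma_{ij}=\frac{1\{y\in C^\sigma_j\}}{\varepsilon w_j}.
$$
The first quantity in (a) is at most $(10d+2)\delta/(\varepsilon\tau_*^d)\le\eta$, and the second is zero. By (E3), those in (b) are at most $8\delta/(\varepsilon\tau_*^d)\le\eta$. So $\pi(x')$ is within $12\eta$ of $\mathrm{COR}(n)$. Since $\pi(x)$ is within $4\delta/(\varepsilon\tau_*^d)\le\eta$ of $\pi(x')$, the claim follows.

*Step 4: conclusion.* Step 2, the convexity of $\mathcal D$, and Step 3 with $\delta=0$ give
$$
\pi(\mathcal D\cap\mathcal A)=\mathrm{COR}(n).\tag{6}
$$
Part (i) follows from (KW).

Now append (4) to the given system, and let $\mathcal S\supset\mathcal D$ be the convex set that it accepts. The new system has size at most $\kappa+3H(N+1)$. Under the hypothesis of (ii), part (i) yields a point $x\in\mathcal S\setminus\mathcal D$.

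For (iii), suppose that every point of $\mathcal S$ is within $\delta_H$ of $\mathcal D$. The absolute values of the coefficients of $\psi_a$ sum to at most $n^2$. By Step 3, on $\pi(\mathcal S\cap\mathcal A)$ we have
$$
\psi_a\le1+\frac{143\,d\,n^2\,\delta_H}{\varepsilon\tau_*^d}<2.
$$
This set contains $\mathrm{COR}(n)$, and $n\ge H/3$. So (BFPS) gives $\kappa+3H(N+1)\ge2^{cH}$, after decreasing $c$ to cover the finitely many small $H$. Under the hypothesis of (iii), some $x\in\mathcal S$ is therefore farther than $\delta_H$ from $\mathcal D$.

In both cases, apply Lemma B.2 to $x$. The resulting array lies in $\mathcal S$ by convexity. It tends to $x$ as $\lambda\to0$, so it has the required distance from $\mathcal D$ for small $\lambda$. ∎

**Proof of Corollary 1.** Here $n\ge4$. Let $e_1,\dots,e_n$ be the unit vectors, and form the affine combination
$$
x^*=\frac{x_{e_1}+\dots+x_{e_n}-x_0}{n-1}\in\mathcal A.
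$$
Then $\pi(x^*)$ is the identity matrix divided by $n-1$. This is not in $\mathrm{COR}(n)$, because $n$ disjoint events cannot each have probability $1/(n-1)$. By (6), $x^*\notin\mathcal D$.

In Step 2, the cell probabilities and the hit probabilities at horizons $h\le d$ are affine in $b$. The hit probabilities at horizon $d+i$ are affine in $(b,b_ib)$. Any set of $n-2$ horizons omits two horizons $d+i_1$ and $d+i_2$. On the retained coordinates, therefore,
$$
x_{e_{i_1}}+x_{e_{i_2}}-x_0=x_{e_{i_1}+e_{i_2}}.
$$
On these coordinates $x^*$ agrees with an average of $n-1$ points of $\mathcal D$, and so with a point of $\mathcal D$. In particular $x^*$ satisfies (4), since each inequality there involves at most two horizons. Lemma B.2 with small $\lambda$ and the convexity of $\mathcal D$ complete the proof. ∎

**Proof of Lemma B.1.** Define the $\mathcal G$-measurable bits
$$
z_i=1\{\xi_i\ge\sup W_{i0}\},\qquad z_i'=1\{\xi_i>\inf W_{i,n+1}\}\le z_i.
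$$
We have $Z_i\ge z_i$ when $y\in W_{i0}$, and $Z_i\le z_i'$ when $y\in W_{i,n+1}$. Hence
$$
\mathrm E[\rho z_i]\le\mathrm E[Z_if_{i0}]+\eta\le\mathrm E[Z_if_{i,n+1}]+2\eta\le\mathrm E[\rho z_i']+3\eta.
$$
For $1\le j\le n$ we have $z_i'\le Z_i\le z_i$ when $y\in W_{ij}$, so
$$
\mathrm E[|Z_i-z_i|f_{ij}]\le\mathrm E[(z_i-z_i')f_{ij}]\le4\eta.
$$
Also $\|f^1_{jj}-Z_jf_{jj}\|_1\le2\eta$ by (b). Thus successive terms in the list
$$
\mathrm E[Z_if^1_{ij}],\quad \mathrm E[z_if^1_{ij}],\quad \mathrm E[z_if^1_{jj}],\quad \mathrm E[z_iZ_jf_{jj}],\quad \mathrm E[z_iz_jf_{jj}],\quad \mathrm E[\rho z_iz_j]
$$
differ by at most $4\eta$, $\eta$, $2\eta$, $4\eta$ and $\eta$. The matrix $(\mathrm E[\rho z_iz_j])$ lies in $\mathrm{COR}(n)$, because $\rho$ is a probability density. ∎

**Proof of Lemma B.2.** We mix twice with points of $\mathcal D$, each time with weight $\lambda'$, where $(1-\lambda')^2=1-\lambda$.

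*Step 1: strict monotonicity.* Let $y$ be uniform on the truncated range, and let $U$ be an independent uniform variable on $(0,1)$, known from the start. Reveal the cell of $y$ at horizon $h$ when $U\le1/h$. By (2), the optimal forecasts have
$$
s_h(\theta_m)=(1-1/h)\,[\min(\tau,F(\theta_m))-\tau F(\theta_m)],
$$
which is strictly increasing in $h$. After mixing with this array, we may assume that $x$ satisfies (4) with $s_1(\theta_m)<\dots<s_H(\theta_m)$ for $1\le m\le N$.

*Step 2: one horizon at a time.* Let $p_j=u_h(j)+v_h(j)$, which does not depend on $h$. Both $u_h/\tau$ and $v_h/(1-\tau)$ are probability distributions on cells. Their distribution functions are $F+s_h/\tau$ and $F-s_h/(1-\tau)$, and the first is at least the second. So they have a coupling $(J^-,J^+)$ with $J^-\le J^+$.

Given this pair, draw $y$ from cell $J^-$ with probability $\tau$, and from cell $J^+$ otherwise. This is the pairing device of Kolotilin and Wolitzky (2024). If $J^-<J^+$, let $q_h$ be the right end of cell $J^-$. If $J^-=J^+$, divide the cell into $L$ equal parts, and let $q_h$ be the $\tau$-quantile of the part containing $y$.

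The forecast is autocalibrated, and its hit probabilities are $u_h(j)$. For every $h$, the outcome has mass $p_j$ spread uniformly over cell $j$. We can therefore form one panel with array $x$ by drawing the $q_h$ independently given $y$.

*Step 3: monotonicity between thresholds.* Let $\theta$ have relative position $t\in[0,1]$ in cell $j$, and put $\omega_{hj}=\Pr(J^-=J^+=j)$. By (1),
$$
s_h(\theta)=(1-t)s_h(\theta_{j-1})+t\,s_h(\theta_j)+\omega_{hj}\,\phi(t).
$$
Here $\phi(0)=0$, and on each of the $L$ parts $\phi$ has slope $1-\tau$ over the first fraction $\tau$ and slope $-\tau$ over the rest. Thus
$$
0\le\phi(t)\le\min\{1/L,\ (1-\tau)t,\ \tau(1-t)\}.
$$
On the cells $2,\dots,N$, strict monotonicity at the two ends gives monotonicity throughout, once $L$ is large.

In the first cell, $J^+=1$ forces $J^-=1$, so $\omega_{h1}=v_h(1)/(1-\tau)=p_1-s_h(\theta_1)/(1-\tau)$. Similarly, $\omega_{h,N+1}=p_{N+1}-s_h(\theta_N)/\tau$. On these two cells, $s_h(\theta)$ therefore equals
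$$
p_1\phi(t)+s_h(\theta_1)\Big[t-\frac{\phi(t)}{1-\tau}\Big]\qquad\text{and}\qquad p_{N+1}\phi(t)+s_h(\theta_N)\Big[1-t-\frac{\phi(t)}{\tau}\Big],
$$
respectively. Both brackets are non-negative, so both expressions are non-decreasing in $h$. Outside the truncated range, all losses vanish.

*Step 4: positive densities.* The forecasts take finitely many values, all interior to the range. Construct an optimal panel by drawing $Q$ uniformly from these values and setting every $q_h=Q$. Given $Q$, spread mass $\tau$ uniformly over the range below $Q$, and mass $1-\tau$ uniformly over the range above it.

Mix the laws of the two panels. Autocalibration and horizon monotonicity are linear conditions on the law, so they are preserved. The density of $y$ given any forecast value is now a strictly positive step function on the range. ∎

### C Proof of Theorem 2

**Lemma C.1.** *Let $U_1<V_1<\dots<U_m<V_m$ be intervals of the form $(\cdot,\cdot]$, and let $\xi$ be $\mathcal G$-measurable. Suppose that, almost surely, $y\le\xi$ when $y\in\bigcup U_i$, and $y>\xi$ when $y\in\bigcup V_i$. Put $\Delta_i=\Pr(y\in U_i\mid\mathcal G)-\Pr(y\in V_i\mid\mathcal G)$. If $\sum_i\Delta_i=0$ almost surely and each $\Delta_i$ has mean zero, then every $\Delta_i$ vanishes almost surely.*

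**Proof.** On $\{\xi\ge\sup V_i\}$, the intervals $V_1,\dots,V_i$ have conditional probability zero, so $\Delta_1+\dots+\Delta_i\ge0$. On the complement, $U_{i+1},\dots,U_m$ have conditional probability zero, so $\Delta_{i+1}+\dots+\Delta_m\le0$, which gives the same inequality. Each partial sum is non-negative with mean zero, and hence vanishes. ∎

**Proof of Theorem 2.** Let $K\ge7$. In this proof, put
$$
G=\lfloor(H-1)/3\rfloor,\qquad r=\lfloor(K+1)/4\rfloor\ge2,\qquad n=Gr-2,\qquad d=\lceil\log_r(Gr)\rceil\le G.
$$
We may assume $n\ge1$. Set $h_0=1+G+d$, so that $h_0+G\le H$. Write each index $j\in\{0,\dots,n+1\}$ as $j=(g(j)-1)r+k(j)-1$, with *group* $g(j)\in\{1,\dots,G\}$ and $k(j)\in\{1,\dots,r\}$.

The *rank* at horizon $h$ is the number of levels $k$ with $q_{k,h}<y$. In an optimal panel the forecasts increase in $k$, and the rank is uniform on $\{0,\dots,K\}$ given $\mathcal G_h$.

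*Step 1: layout.* A *block* is a run of $K+1$ consecutive bounded cells, numbered $0,\dots,K$. For each $j$ and each $\sigma\in\{0,1\}$, the *chain* $(j,\sigma)$ consists of blocks $B_{j\sigma\ell}$ for $\ell=0,\dots,K$. Its *phase* is $p=2k(j)-1+\sigma\in\{1,\dots,2r\}$.

Call $B_{j\sigma\ell}$ *private* if $\ell+p\le3r$. Otherwise assign it to *zone* $\ell+p-3r$. The chain has $m_{j\sigma}=3r-p+1>r$ private blocks. Because $4r-1\le K$, it has exactly one block in each of the zones $1,\dots,r$.

From left to right, place:

1. the private blocks, in lexicographic order of $(j,\sigma,\ell)$;
2. $r^d-Gr$ *dummy* blocks;
3. the zones in increasing order, each ordered internally by $(j,\sigma)$;
4. one *filler* block.

Insert a *padding* block just before each of the zones $1,\dots,r$, and one just after zone $r$. There are at most $2Gr(K+1)+Gr^2+r+2\le H(K+1)^2/4$ blocks, so there are enough cells.

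Within one group, and for fixed $\ell<K$, the blocks with indices $\ell$ and $\ell+1$ alternate along the line. Indeed, for each phase, block $\ell$ precedes block $\ell+1$. Block $\ell+1$ of phase $p$ in turn precedes block $\ell$ of phase $p+1$, since the two are either both private or in the same zone.

Leaf $j$ is the union of the private blocks of chains $(j,0)$ and $(j,1)$. Each dummy block is a further leaf. These $r^d$ consecutive intervals are the leaves of a complete $r$-ary tree of height $d$. We number the children of each node $0,\dots,r-1$ from left to right.

*Step 2: an optimal panel for each $b\in\{0,1\}^n$.* Put $b_0=b_{n+1}=0$. Mass on a block is always divided equally among its cells. Give each block of chain $(j,b_j)$ mass $1/m_{jb_j}$, give chain $(j,1-b_j)$ no mass, and give each dummy block mass one. Every leaf then has mass one.

The *package* of a leaf consists of its chain or dummy mass, together with enough mass on the filler block to bring the total to $(K+1)/r$. This is possible because $m_{j\sigma}>r$. Let $\mu_0$ be the sum of the packages, and let $T_0$ be its total mass.

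For $g=1,\dots,G$, construct $\mu_g$ as follows. For each $j$ in group $g$, mark the right end of zone $k(j)$ if $b_j=1$, and its left end otherwise. The $r$ marks divide the line into $r+1$ intervals, each containing one padding block. Add *generation $g$* mass to these blocks until each of the first $r$ intervals has mass $T_{g-1}$ and the last has mass $(K+1-r)T_{g-1}$. The total is $T_g=(K+1)T_{g-1}$, and the $k$th mark is a $\tau_k$-quantile of $\mu_g$.

Draw $y$, with its package or generation, from $\mu_G/T_G$. Note that $T_G$ does not depend on $b$. Specify nested information sets as follows, and let the forecasts be conditional quantiles.

- **Horizon $1$.** Reveal the package or generation, and the block. The rank equals the number of the cell within its block.
- **Horizon $1+g$, for $1\le g\le G$.** On the chains of groups $1,\dots,g$, reveal only the chain. There the rank is $\ell$ on $B_{j\sigma\ell}$. Elsewhere, information and rank are as at horizon $1$.
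- **Horizon $1+G+e$, for $1\le e\le d$.** On the packages, reveal only the leaf's ancestor of height $e$. The packages below this node have mass $r^{e-1}(K+1)$. Each child has mass $r^{e-1}$, and the children lie to the left of the remaining mass. So the rank is $\ell$ on child $\ell$, and is at least $r$ on the zones and the filler. On padding blocks, information and rank are as at horizon $1$.
- **Horizon $h_0+g$, for $1\le g\le G$.** Reveal the generation and block if the generation exceeds $g$. Otherwise reveal nothing further, and use the marks as the first $r$ forecasts.

Any longer horizons repeat horizon $h_0+G$.

For $1\le i\le n$, put $\xi_i=q_{k(i),\,h_0+g(i)}$ and $Z_i=1\{y\le\xi_i\}$. For $0\le j\le n+1$, put
$$
f^\sigma_{ij}=T_G\,m_{j\sigma}\,1\{y\text{ lies in the block of chain }(j,\sigma)\text{ in zone }k(i)\},\qquad f_{ij}=f^0_{ij}+f^1_{ij}.
$$
In the panel just built, $\mathrm Ef_{ij}=1$ and $\mathrm Ef^1_{ij}=b_j$, and $Z_i=b_i$ on zone $k(i)$. So the quantities in Lemma B.1(b) vanish, and $\mathrm E[Z_if^1_{ij}]=b_ib_j$.

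*Step 3: the affine subspace.* Let $\mathcal A$ be defined by the following requirements, which hold for every $b$.

- The outcome lies in the blocks almost surely. The cells of a block are equally likely, the blocks of a chain are equally likely, and each leaf has probability $1/T_G$.
- The ranks at horizons $1,\dots,h_0$ are almost surely as described in Step 2.
- The quantities in Lemma B.1(b) vanish.

Each requirement is an affine equation in the cell probabilities and the hit probabilities by cell, and hence in $x$, by (1). For the same reason, $\pi(x)_{ij}=\mathrm E[Z_if^1_{ij}]$ defines an affine map. Step 2 gives $\pi(\mathcal D\cap\mathcal A)\supset\mathrm{COR}(n)$.

*Step 4: the reverse inclusion.* Take any optimal panel with array in $\mathcal A$. We apply Lemma C.1 with $\xi=q_{\ell+1,h}$ and $\mathcal G=\mathcal G_h$, using the fact that ranks $\ell$ and $\ell+1$ are equally likely given $\mathcal G_h$. In each application, the mean-zero condition is part of the definition of $\mathcal A$.

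At horizon $1$, take cells $\ell$ and $\ell+1$ of every block. These carry all the probability of the two ranks. Hence the cells of a block have equal conditional probabilities given $\mathcal G_1$. By iterated expectations, the same holds at every longer horizon.

At horizon $1+g$, take blocks $\ell$ and $\ell+1$ of the chains in group $g$, which alternate by Step 1. Blocks on which the rank equals the cell number contribute equally to the two ranks, by the previous paragraph. Chains of earlier groups also contribute equally, by induction on $g$ and iterated expectations. So $\sum_i\Delta_i=0$, and the lemma applies. Consequently, the blocks of every chain have equal conditional probabilities given $\mathcal G_{1+G}$.

At horizon $1+G+e$, and for $\ell\le r-2$, take children $\ell$ and $\ell+1$ of each node of height $e$, followed by cells $\ell$ and $\ell+1$ of each padding block. These again carry all the probability of the two ranks. So siblings have equal conditional probabilities.

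It follows that, given $\mathcal G=\mathcal G_{h_0}$, all leaves have the same conditional probability. Write it as $\rho/T_G$, so that $\mathrm E\rho=1$. Then
$$
\mathrm E[f^\sigma_{ij}\mid\mathcal G]=T_G\Pr\big(y\text{ lies in a private block of chain }(j,\sigma)\mid\mathcal G\big).
$$
This does not depend on $i$, and its sum over $\sigma$ is $\rho$. Lemma B.1 applies with $\eta=0$. Thus $\pi(\mathcal D\cap\mathcal A)=\mathrm{COR}(n)$, and (KW) gives the first claim.

*Step 5: the order of growth.* The upper bound follows from Proposition 1.

For the lower bound, projecting $\mathcal D$ onto one level gives the whole single-level set. Indeed, the proof of Proposition 1 realises each single-level array with continuous conditional laws, to which the other quantiles can be added. Hence Theorem 1(i) gives $\log\mathrm{xc}(\mathcal D)\ge(H/3)\log(3/2)$ for every $K$. This suffices when $K\le6$ or $HK<144$. In the remaining case, $Gr\ge HK/36\ge4$, so $Gr-2\ge HK/72$. ∎

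### D Proof of Theorem 3

*Necessity.* Let $\xi$ be $q_2$ truncated to $[\theta_m,\theta_{m'}]$. It is $\mathcal G_1$-measurable, and
$$
1\{y\le\xi\}=1\{y\le\theta_m\}+I_2\,1\{\theta_m<y\le\theta_{m'}\}.
$$
The probability that $y$ lies in cell $j$ with $I_1=I_2=1$ is at most $\min\{u_1(j),u_2(j)\}$. By (1) and (2),
$$
0\le\mathrm E[(I_1-\tau)1\{y\le\xi\}]\le s_1(\theta_m)+\sum_{j=m+1}^{m'}\big[\min\{u_1(j),u_2(j)\}-\tau u_2(j)\big].
$$
This is (5).

*Sufficiency.* On each cell, define the non-negative masses
$$
a=\min(u_1,u_2),\qquad b=(u_2-u_1)^+,\qquad c=(u_1-u_2)^+,\qquad d=\min(v_1,v_2).
$$
Then $u_1=a+c$, $u_2=a+b$, $v_1=b+d$ and $v_2=c+d$. For $0\le m\le N+1$, let $A_m,B_m,C_m,D_m$ be the sums over the first $m$ cells of $a/\tau$, $b/(1-\tau)$, $c/\tau$ and $d/(1-\tau)$, respectively. We have
$$
s_1(\theta_m)=\tau(1-\tau)(A-B+C-D)_m,\qquad s_2(\theta_m)-s_1(\theta_m)=(1-\tau)B_m-\tau C_m.\tag{7}
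$$
Since $(1-\tau)a-\tau b=(1-\tau)u_2-b$, condition (5) says that $(D-C)_m\le(A-B)_{m'}$ whenever $m\le m'$. Define
$$
A'_m=\min_{m'\ge m}(A-B)_{m'},\qquad D'_m=\max_{m'\le m}(D-C)_{m'}.
$$
Both sequences are non-decreasing, and $D'\le A'$. The sequences $A-B$ and $D-C$ agree at $m=0$ and at $m=N+1$. Hence $A'$ and $D'$ both start at zero and end at $\gamma=(A-B)_{N+1}$.

Each increment of $A'$ is at most the positive part of the corresponding increment of $A-B$, and so at most that of $A$. Likewise, each increment of $D'$ is at most that of $D$. Therefore the four sequences
$$
\frac{A-A'}{\tau}\ \ge\ \frac B\tau\ \ge\ \frac C{1-\tau}\ \ge\ \frac{D-D'}{1-\tau}\tag{8}
$$
are non-decreasing, start at zero and have a common final value. The middle inequality follows from (4) and (7). The final value is $1-\gamma$, because $\tau A_{N+1}+(1-\tau)B_{N+1}=\sum_ju_2(j)=\tau$.

Divide each cell into four consecutive parts labelled $a,b,c,d$, and generate $y$ in one of two ways.

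- With probability $\gamma$, draw cells $J_a\le J_d$ with distribution functions $A'/\gamma$ and $D'/\gamma$. Place $y$ uniformly in part $a$ of $J_a$ with probability $\tau$, and in part $d$ of $J_d$ otherwise.
- With probability $1-\gamma$, draw cells $J_a\le J_b\le J_c\le J_d$ whose distribution functions are the sequences in (8) divided by $1-\gamma$. Place $y$ uniformly in the correspondingly labelled part of one of them, with probabilities $\tau^2$, $\tau(1-\tau)$, $\tau(1-\tau)$ and $(1-\tau)^2$.

The ordered draws exist because their distribution functions are ordered. At horizon $2$, reveal the case and the drawn cells. At horizon $1$, in the second case, also reveal whether the label lies in $\{a,b\}$ or in $\{c,d\}$.

At horizon $2$, the labels $a$ and $b$ occupy the lowest fraction $\tau$ of each conditional law. At horizon $1$, the labels $a$ and $c$ do so. Adding the two cases, the four parts of each cell receive exactly the masses $a,b,c,d$. The optimal forecasts therefore have hit probabilities $a+c=u_1$ and $a+b=u_2$, and the outcome has the prescribed cell probabilities. Their array is $x$. ∎
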